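# Tseng-type algorithms for variational inequalities and fixed point problems: non-Lipschitz pseudocontractions and the exact range of constant parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Shahzad and Yao proved that an Ishikawa step followed by a self-adaptive Tseng step converges weakly to a common solution of a pseudomonotone variational inequality and a fixed point problem for an $L$-Lipschitz pseudocontraction. We retain their assumptions that a common solution exists and that the pseudomonotone operator has property (F), and improve the theorem in two ways. First, the pseudocontraction need only be uniformly continuous on bounded sets, provided that the Ishikawa parameters vanish suitably, an acceptance test is added, and the relaxation parameter is coupled to the Ishikawa parameters. These changes cost no operator evaluations, and a linear example shows that the coupling cannot be omitted. Second, for $L>1$ we determine exactly which constant Ishikawa parameters make the original algorithm converge for all admissible operators and all admissible values of its other parameters.

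*2020 Mathematics Subject Classification.* 47J25, 47H05, 65K15.

*Key words and phrases.* Variational inequality, fixed point, pseudomonotone operator, pseudocontractive operator, Tseng-type algorithm.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $f:H\to H$, we write $Sol(f,C)$ for the solution set of the variational inequality
$$\text{find } p\in C \text{ such that } \langle f(p),x-p\rangle\ge0\quad\forall x\in C. \tag{1.1}$$
Given also a pseudocontraction $g:H\to H$, we look for a point of $\Gamma:=Sol(f,C)\cap Fix(g)$.

The standard explicit methods for (1.1) are those of Korpelevich [12] and Tseng [16]. Their weak convergence for pseudomonotone, Lipschitz and sequentially weakly continuous $f$ was established in [18] and [3]. For Lipschitz pseudocontractions, Mann's iteration can fail [6]. Ishikawa's two-step iteration [9] converges on compact convex sets when its parameters satisfy $\gamma_n\le\mu_n\to0$ and $\sum\gamma_n\mu_n=\infty$. Chidume and Moore [5] treated continuous maps on compact sets under an additional summability condition.

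Yao, Shahzad and Yao [20] combined the steps of Ishikawa and Tseng. With $\alpha\in(0,1]$, $\delta\in(0,1)$, $\tau_0>0$ and $u_0\in C$, their algorithm is
$$\begin{cases}
v_n=(1-\gamma_n)u_n+\gamma_ng[(1-\mu_n)u_n+\mu_ng(u_n)],\\
w_n=proj_C[v_n-\tau_nf(v_n)],\\
u_{n+1}=(1-\alpha)v_n+\alpha w_n+\alpha\tau_n[f(v_n)-f(w_n)],
\end{cases}\tag{1.2}$$
where
$$\tau_{n+1}=\min\Big\{\tau_n,\frac{\delta\|v_n-w_n\|}{\|f(v_n)-f(w_n)\|}\Big\}\tag{1.3}$$
and the quotient is $+\infty$ if its denominator vanishes. They assume that $\Gamma\neq\emptyset$ and that $f$ is pseudomonotone and Lipschitz, with the property

**(F)** if $x_n\rightharpoonup x$ and $\liminf\|f(x_n)\|=0$, then $f(x)=0$.

Their Theorem 3.1 gives weak convergence to a point of $\Gamma$ when $g$ is an $L$-Lipschitz pseudocontraction and
$$0<\underline\gamma<\gamma_n<\overline\gamma<\mu_n<\overline\mu<\frac1{\sqrt{1+L^2}+1}.\tag{1.4}$$

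Related work obtains strong convergence by adding viscosity terms [11, 17], or treats quasimonotone and non-Lipschitz $f$ without the fixed point problem [19]. A non-Lipschitz $g$ can be handled by computing resolvents, as in [21], or by a linesearch on the monotone operator $I-g$, as in [10]. Both require an inner loop. This leaves two questions about (1.2). Do two evaluations of $g$ per iteration suffice when $L$ is unknown or does not exist? When $L$ is known, what is the correct form of (1.4)?

Our results are as follows. Each assumes that $\Gamma\neq\emptyset$, that $g$ is pseudocontractive, and that $f$ is pseudomonotone with property (F).

1. Theorem 3.1 contains [20, Theorem 3.1]. It also covers every $g$ that is uniformly continuous on bounded sets, with parameters such as $\gamma_n=\mu_n=(n+2)^{-1/2}$ that do not depend on $g$. For this we add an acceptance test and replace $\alpha$ by a nonsummable sequence $\alpha_n$ coupled to $\gamma_n\mu_n$. The operator $f$ is Lipschitz, or uniformly continuous on bounded sets if $\tau_n$ is found by backtracking.

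2. Theorem 3.2 concerns the unchanged scheme (1.2)–(1.3), with $f$ Lipschitz, $g$ $L$-Lipschitz, $L>1$, and constant $\gamma,\mu$. It converges weakly to a point of $\Gamma$ for all such data and all $\alpha,\delta,\tau_0,u_0$ if and only if
$$\mu<\frac1{1+L},\qquad \gamma<\frac{2\mu}{1+2\mu+L^2\mu^2},\qquad \gamma\le\frac{2\mu(1-\mu-L\mu)}{(1-L\mu)^2}.\tag{1.5}$$

3. Theorem 3.3 shows that, with constant $\alpha$, the scheme can fail for parameters satisfying Ishikawa's conditions, even when $f$ and $g$ are linear. So the coupling cannot be dropped.

When the parameters vanish, the usual Fejér estimate makes the residuals small only along subsequences, which does not identify all weak cluster points. We therefore compare the iterates with a proximal sequence restarted at an iterate of small residual. Comparisons with restarted exact trajectories are familiar from the theory of almost-orbits [1] and from last-iterate analysis [15]. The acceptance test is in the spirit of the error criterion of Solodov and Svaiter [14]. Our estimate for the Tseng step, including the range $\alpha<2/(1+\delta)$, follows Boţ, Sedlmayer and Vuong [4], and the backtracking rule goes back to [16].

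## 2. Preliminaries

An operator $f:H\to H$ is *pseudomonotone* if $\langle f(x),y-x\rangle\ge0$ implies $\langle f(y),y-x\rangle\ge0$ for all $x,y\in H$. An operator $g:H\to H$ is *pseudocontractive* if
$$A:=I-g$$
is monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. We write $s^\pm=\max\{\pm s,0\}$. The projection onto $C$ satisfies
$$\langle x-proj_C[x],y-proj_C[x]\rangle\le0\quad\forall x\in H,\ y\in C.\tag{2.1}$$
A standard consequence is that, for $v,y\in H$, the function $r(\tau)=\|v-proj_C[v-\tau y]\|$ is nondecreasing on $(0,\infty)$, while $r(\tau)/\tau$ is nonincreasing.

We also use the following fact, which is immediate by induction. If nonnegative numbers satisfy $x_{k+1}\le(x_k^2+y_k)^{1/2}+s_k$ for $m\le k<n$, then
$$x_n\le\Big(x_m^2+\sum_{k=m}^{n-1}y_k\Big)^{1/2}+\sum_{k=m}^{n-1}s_k.\tag{2.2}$$

**Lemma 2.1** ([2, Chapters 20 and 21]). *Let $A:H\to H$ be continuous and monotone. Then $J_\lambda=(I+\lambda A)^{-1}$ is single-valued and defined on all of $H$ for every $\lambda>0$. If $x_n\rightharpoonup x$ and $Ax_n\to0$, then $Ax=0$.*

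**Lemma 2.2** (Opial; see [2]). *Let $\emptyset\ne S\subset H$. If $\lim\|x_n-p\|$ exists for each $p\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

The next lemma is the argument of [18, 20].

**Lemma 2.3.** *Let $f$ be continuous and pseudomonotone with property (F). If $w_j\in C$, $w_j\rightharpoonup p$ and $\liminf\langle f(w_j),x-w_j\rangle\ge0$ for all $x\in C$, then $p\in Sol(f,C)$.*

*Proof.* Clearly $p\in C$. If $\liminf\|f(w_j)\|=0$, then $f(p)=0$ and we are done. Otherwise fix $x\in C$ and, for large $j$, put
$$x_j=x+\langle f(w_j),x-w_j\rangle^-\,\frac{f(w_j)}{\|f(w_j)\|^2}.$$
Then $x_j\to x$ and $\langle f(w_j),x_j-w_j\rangle\ge0$. Hence $\langle f(x_j),x_j-w_j\rangle\ge0$, and in the limit $\langle f(x),x-p\rangle\ge0$. Replace $x$ by $p+s(x-p)$, divide by $s$, and let $s\downarrow0$. □

We now examine one Ishikawa step. Let $g$ be a continuous pseudocontraction, $u\in H$ and $\gamma,\mu\in(0,1)$. Put
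$$a=Au,\quad t=u-\mu a,\quad b=At,\quad d=g(u)-g(t),\quad v=(1-\gamma)u+\gamma g(t).$$
Then $u-g(t)=\mu a+b=a+d$. Define
$$\Delta=2\gamma\mu\langle a,b\rangle-\gamma^2\|u-g(t)\|^2.$$
With $\theta=\gamma/\mu$, substituting $b=(1-\mu)a+d$ gives
$$\frac{\Delta}{\gamma\mu}=[2(1-\mu)-\theta]\|a\|^2+2(1-\theta)\langle d,a\rangle-\theta\|d\|^2.\tag{2.3}$$

**Lemma 2.4.** (i) *For every $z\in H$,*
$$\|v-z\|^2=\|u-z\|^2-2\gamma\mu\langle a,u-z\rangle-2\gamma\langle b,t-z\rangle-\Delta.\tag{2.4}$$
*In particular, $\|v-z\|^2\le\|u-z\|^2-\Delta$ if $z\in Fix(g)$.*

(ii) *Let $z\in H$, $\lambda=\gamma(1+\mu)$ and $z'=J_\lambda z$. Then $\|Az'\|\le\|Az\|$ and*
$$\|v-z'\|^2\le\|u-z\|^2+2\gamma\mu\|Az\|\,\|a\|-\Delta.$$

*Proof.* For (i), expand $v-z=u-z-\gamma(\mu a+b)$ and use $\langle b,u-z\rangle=\langle b,t-z\rangle+\mu\langle a,b\rangle$. If $Az=0$, both inner products in (2.4) are nonnegative.

For (ii), put $y=Az'$, so that $z=z'+\lambda y$. Monotonicity gives $\langle Az-y,y\rangle\ge0$, hence $\|y\|\le\|Az\|$. It also gives
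$$\langle a,u-z'\rangle\ge\langle y,u-z'\rangle,\qquad \langle b,t-z'\rangle\ge\langle y,u-z'\rangle-\mu\langle y,a\rangle.$$
Using these in (2.4) at the point $z'$, we obtain
$$\begin{aligned}\|v-z'\|^2&\le\|u-z'\|^2-2\lambda\langle y,u-z'\rangle+2\gamma\mu\langle y,a\rangle-\Delta\\&=\|u-z\|^2-\lambda^2\|y\|^2+2\gamma\mu\langle y,a\rangle-\Delta.\end{aligned}$$
This proves (ii). □

The error in (ii) carries the factor $\gamma\mu$, although the step has length of order $\gamma$. No modulus of continuity of $g$ enters it.

For $L>0$, define
$$P_L(\gamma,\mu)=2-\frac\gamma\mu(1+2\mu+L^2\mu^2),\qquad Q_L(\gamma,\mu)=2(1-\mu-L\mu)-\frac\gamma\mu(1-L\mu)^2.$$
Condition (1.5) is equivalent to $P_L>0$ and $Q_L\ge0$.

**Lemma 2.5.** *Let $g$ be $L$-Lipschitz and put $\chi=\langle d,a\rangle+L\mu\|a\|^2$. Then $\|d+L\mu a\|^2\le2L\mu\chi$ and*
$$\frac\Delta{\gamma\mu}\ \ge\ Q_L\|a\|^2+\frac{P_L-Q_L}{(1+L)\mu}\,\chi\ \ge\ \min\{P_L,Q_L\}\|a\|^2.\tag{2.5}$$

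*Proof.* The first assertion follows from $\|d\|\le L\mu\|a\|$, and it shows that $\chi\ge0$. Since $a-b=\mu a-d$, monotonicity at $u,t$ gives $\langle d,a\rangle\le\mu\|a\|^2$. Thus $0\le\chi\le(1+L)\mu\|a\|^2$, which proves the second inequality in (2.5).

For the first, insert $\|d\|\le L\mu\|a\|$ and $\langle d,a\rangle=\chi-L\mu\|a\|^2$ in (2.3). The resulting lower bound is $Q_L\|a\|^2+2(1-\theta)\chi$, and $P_L-Q_L=2(1-\theta)(1+L)\mu$. □

## 3. Main results

Fix sequences $\{\gamma_n\},\{\mu_n\}\subset(0,1)$ and a summable sequence $\{\varepsilon_n\}\subset[0,\infty)$, for instance $\varepsilon_n\equiv0$. Fix also $\delta\in(0,1)$, $0<\alpha<2/(1+\delta)$ and $K>0$.

**Algorithm 3.1.** Choose $u_0\in H$ and $\tau_0>0$. For $n=0,1,\dots$, perform the following steps.

*Step 1 (Ishikawa step with a test).* Compute $t_n=(1-\mu_n)u_n+\mu_ng(u_n)$ and
$$\Delta_n=2\gamma_n\mu_n\langle u_n-g(u_n),t_n-g(t_n)\rangle-\gamma_n^2\|u_n-g(t_n)\|^2.$$
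If $\Delta_n\ge-\varepsilon_n$, accept the step and set $v_n=(1-\gamma_n)u_n+\gamma_ng(t_n)$. Otherwise set $v_n=u_n$.

*Step 2 (coupled Tseng step).* Choose $\alpha_n\in(0,\alpha]$ with
$$\alpha_n\min\{1,\|u_n-g(u_n)\|^2\}\le K\gamma_n\mu_n,\tag{3.1}$$
and compute
$$w_n=proj_C[v_n-\tau_nf(v_n)],\qquad u_{n+1}=(1-\alpha_n)v_n+\alpha_nw_n+\alpha_n\tau_n[f(v_n)-f(w_n)].$$

*Step 3 (stepsize).* Compute $\tau_{n+1}$ by (1.3).

**Remark 3.1.** As in (1.2), an iteration uses two values of $g$, two values of $f$ and one projection. The choice $\alpha_n=\min\{\alpha,K\gamma_n\mu_n\}$ always satisfies (3.1), and it is nonsummable whenever $\sum\gamma_n\mu_n=\infty$. One may also take the largest admissible $\alpha_n$, which equals $\alpha$ when the fixed point residual is small enough.

**Remark 3.2.** For non-Lipschitz $f$, we replace (1.3) by *backtracking*. Fix $\bar\tau>0$, and let $\tau_n$ be the largest $\tau\in\{\bar\tau2^{-j}:j\ge0\}$ for which $w(\tau)=proj_C[v_n-\tau f(v_n)]$ satisfies
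$$\tau\|f(v_n)-f(w(\tau))\|\le\delta\|v_n-w(\tau)\|.$$
Such a $\tau$ exists for continuous $f$. If $v_n\in Sol(f,C)$, both sides vanish. If $v_n\notin C$, only the left side tends to $0$ as $\tau\downarrow0$. In the remaining case $w(\tau)\to v_n$, while $\|v_n-w(\tau)\|/\tau\ge\|v_n-w(\bar\tau)\|/\bar\tau>0$.

**Theorem 3.1.** *Let $f$ be pseudomonotone with property (F), let $g$ be pseudocontractive, and let $\Gamma\ne\emptyset$. Assume one of*

- (f1) *$f$ is Lipschitz and $\tau_n$ is given by (1.3);*
- (f2) *$f$ is uniformly continuous on bounded sets and $\tau_n$ is given by backtracking;*

*and one of*

- (g1) *$g$ is $L$-Lipschitz and $\liminf\min\{P_L(\gamma_n,\mu_n),Q_L(\gamma_n,\mu_n)\}>0$;*
- (g2) *$g$ is uniformly continuous on bounded sets, $\mu_n\to0$ and $\limsup\gamma_n/\mu_n<2$.*

*If $\sum\gamma_n\mu_n=\sum\alpha_n=\infty$, then the sequence $\{u_n\}$ of Algorithm 3.1 converges weakly to a point of $\Gamma$, and $\|u_n-g(u_n)\|\to0$.*

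*Proof.* Write $\sigma_n=\gamma_n\mu_n$, $a_n=Au_n$, $d_n=g(u_n)-g(t_n)$ and
$$h_n=v_n-w_n-\tau_n[f(v_n)-f(w_n)],$$
so that $u_{n+1}=v_n-\alpha_nh_n$.

**Part 1. Fejér estimates.** Choose $\delta'\in(\delta,1)$ with $c_0:=2/(1+\delta')-\alpha>0$. Under (f1), if $\kappa$ is a Lipschitz constant of $f$, then $\tau_n$ decreases to a limit not smaller than $\min\{\tau_0,\delta/\kappa\}$. Hence $\tau_n/\tau_{n+1}\to1$. Under either rule, we therefore have for large $n$
$$\|v_n-w_n-h_n\|\le\delta'\|v_n-w_n\|,\qquad (1-\delta')\|v_n-w_n\|\le\|h_n\|\le(1+\delta')\|v_n-w_n\|.\tag{3.2}$$
It follows that
$$2\langle h_n,v_n-w_n\rangle\ge\|h_n\|^2+(1-\delta'^2)\|v_n-w_n\|^2\ge\frac2{1+\delta'}\|h_n\|^2.$$
By (2.1),
$$\langle h_n,x-w_n\rangle\le\tau_n\langle f(w_n),x-w_n\rangle\quad\forall x\in C.\tag{3.3}$$
For $p\in\Gamma$, pseudomonotonicity and (3.3) give $\langle h_n,w_n-p\rangle\ge0$. Thus, for large $n$,
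$$\|u_{n+1}-p\|^2\le\|v_n-p\|^2-c_0\alpha_n\|h_n\|^2.\tag{3.4}$$
Whether or not the Ishikawa step is accepted, Lemma 2.4(i) and the test give
$$\|v_n-q\|^2\le\|u_n-q\|^2-\Delta_n^++\varepsilon_n\quad\forall q\in Fix(g).\tag{3.5}$$
By (3.4) and (3.5), $\lim\|u_n-p\|$ exists for every $p\in\Gamma$, and
$$\sum\Delta_n^+<\infty,\qquad\sum\alpha_n\|h_n\|^2<\infty.\tag{3.6}$$
In particular, $\alpha_n\|h_n\|\to0$. A uniformly continuous map on a ball is bounded, so all the sequences above are bounded. Let $M$ be a common bound for $\|a_n\|$ and $\|h_n\|$.

**Part 2. Indices with a large residual have finite weight.** Fix $\eta\in(0,1)$ and let $E=\{n:\|a_n\|>\eta\}$. We claim that
$$\sum_{n\in E}\sigma_n<\infty,\qquad\sum_{n\in E}\alpha_n<\infty.\tag{3.7}$$
By (3.1), $\alpha_n\le K\eta^{-2}\sigma_n$ on $E$. In view of (3.6), it suffices to bound $\Delta_n/\sigma_n$ below by a positive constant for large $n\in E$.

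Under (g1), Lemma 2.5 does this. Under (g2), there is $c>0$ such that $2(1-\mu_n)-\gamma_n/\mu_n\ge2c$ for large $n$. Then (2.3) yields
$$\frac{\Delta_n}{\sigma_n}\ge2c\|a_n\|^2-2\|a_n\|\|d_n\|-2\|d_n\|^2\ge c\|a_n\|^2-\Big(2+\frac1c\Big)\|d_n\|^2.\tag{3.8}$$
Since $\|u_n-t_n\|\le M\mu_n\to0$, we have $d_n\to0$. This proves (3.7).

**Part 3. The whole sequence $a_n$ tends to zero.** Keep $\eta$ and $E$ as above. Since $\sum\sigma_n=\infty$, the complement of $E$ is infinite. For large $n$, let $m=m(n)$ be the largest index $m\le n$ outside $E$. Then $m(n)\to\infty$.

For this $n$, define $z_m=u_m$ and, for $m\le k<n$,
$$z_{k+1}=\begin{cases}J_{\gamma_k(1+\mu_k)}z_k,&\text{if step $k$ is accepted},\\ z_k,&\text{otherwise.}\end{cases}$$
By Lemma 2.4(ii), $\|Az_k\|\le\|a_m\|\le\eta$ for $m\le k\le n$. In both cases,
$$\|u_{k+1}-z_{k+1}\|\le\big(\|u_k-z_k\|^2+2\eta\sigma_k\|a_k\|+\varepsilon_k\big)^{1/2}+\alpha_k\|h_k\|.$$
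Every $k$ with $m<k<n$ belongs to $E$. Hence (2.2) gives
$$\|u_n-z_n\|\le\Big(2\eta^2+2M\sum_{k\in E,\,k>m}\sigma_k+\sum_{k\ge m}\varepsilon_k\Big)^{1/2}+\alpha_m\|h_m\|+M\sum_{k\in E,\,k>m}\alpha_k.$$
By (3.7), the right side tends to $\sqrt2\,\eta$, so it is at most $2\eta$ for large $n$.

Let $\omega_A$ be the modulus of continuity of $A$ on a ball containing all points within distance $2$ of the iterates. We have shown that
$$\limsup\|a_n\|\le\eta+\omega_A(2\eta).$$
Letting $\eta\downarrow0$ gives $a_n\to0$.

**Part 4. Weak cluster points.** From $a_n\to0$ we get $d_n\to0$ and $\|v_n-u_n\|\le\|a_n+d_n\|\to0$. By Lemma 2.1, every weak cluster point of $\{u_n\}$ lies in $Fix(g)$.

Let $u_{n_j}\rightharpoonup q$. Put
$$R_j=\sum_{k\ge n_j}\alpha_k\|h_k\|^2,\qquad\eta_j=\sqrt{R_j}+\frac1j,$$
so that $\eta_j\to0$. Let $m_j$ be the first index $k\ge n_j$ with $\|h_k\|\le\eta_j$. It exists by (3.6), because $\sum\alpha_k=\infty$. Then
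$$\sum_{k=n_j}^{m_j-1}\alpha_k\|h_k\|\le\frac{R_j}{\eta_j}\le\eta_j.\tag{3.9}$$
Passing to a subsequence, assume that $u_{m_j}\rightharpoonup p$. Then $p\in Fix(g)$. By (3.2), $v_{m_j}-w_{m_j}\to0$, and so $w_{m_j}\rightharpoonup p$.

We next check that $\|v_n-w_n\|/\tau_n\to0$ along $n=m_j$. This is clear under (f1), and under (f2) for the indices with $\tau_n=\bar\tau$. For the other indices, the rejected point $\tilde w_n=proj_C[v_n-2\tau_nf(v_n)]$ satisfies
$$\|v_n-w_n\|\le\|v_n-\tilde w_n\|\le2\|v_n-w_n\|.$$
Therefore $\|v_n-w_n\|/\tau_n\le(2/\delta)\|f(v_n)-f(\tilde w_n)\|\to0$. Now (3.2), (3.3) and Lemma 2.3 show that $p\in\Gamma$.

Finally, since $q\in Fix(g)$, relations (3.5), (2.2) and (3.9) give
$$\|u_{m_j}-q\|\le\Big(\|u_{n_j}-q\|^2+\sum_{k\ge n_j}\varepsilon_k\Big)^{1/2}+\eta_j.$$
Let $\rho=\lim\|u_n-p\|^2$. As $u_{m_j}\rightharpoonup p$ and $u_{n_j}\rightharpoonup q$,
$$\|u_{m_j}-q\|^2\to\rho+\|p-q\|^2,\qquad\|u_{n_j}-q\|^2\to\rho-\|p-q\|^2.$$
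Hence $q=p\in\Gamma$, and Lemma 2.2 completes the proof. □

The test is often unnecessary. The summability condition below is of the type used in [5].

**Corollary 3.1.** *Theorem 3.1 remains true with every Ishikawa step accepted without testing, provided that either* (g1) *holds, or* (g2) *holds and $g$ is uniformly continuous on $H$ with*
$$\sum\gamma_n\mu_n\,\omega(\mu_n)^2<\infty,\qquad\text{where }\ \omega(s)=\sup_{\|x-y\|\le s}\|g(x)-g(y)\|.$$

*Proof.* It suffices to show that $\sum\Delta_n^-<\infty$, for then the run is a run of Algorithm 3.1 with $\varepsilon_n=\Delta_n^-$. Under (g1), Lemma 2.5 gives $\Delta_n\ge0$ for large $n$.

In the other case, subdividing the segment $[u_n,t_n]$ gives $\|d_n\|\le(1+\|a_n\|)\omega(\mu_n)$. Inequality (3.8) was derived without using boundedness. Since $\omega(\mu_n)\to0$, it gives $\Delta_n\ge-2(2+1/c)\sigma_n\omega(\mu_n)^2$ for large $n$. □

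**Remark 3.3.** Under (1.4), we have $P_L\ge Q_L\ge1-2\overline\mu-L^2\overline\mu^2>0$. Moreover, $\alpha_n\equiv\alpha\le1$ satisfies (3.1) with $K=\underline\gamma^{-2}$. Thus Corollary 3.1 contains [20, Theorem 3.1].

We now find the exact replacement for (1.4) when the parameters are constant.

**Theorem 3.2.** *Let $L>1$ and $\gamma,\mu\in(0,1)$. The following are equivalent.*

(i) *The scheme (1.2)–(1.3) with $\gamma_n\equiv\gamma$ and $\mu_n\equiv\mu$ converges weakly to a point of $\Gamma$ for every $H$ and $C$, every Lipschitz pseudomonotone $f$ with property (F), every $L$-Lipschitz pseudocontraction $g$ with $\Gamma\neq\emptyset$, and all $\alpha\in(0,1]$, $\delta\in(0,1)$, $\tau_0>0$, $u_0\in C$.*

(ii) *Condition (1.5) holds, that is, $P_L(\gamma,\mu)>0$ and $Q_L(\gamma,\mu)\ge0$.*

*If* (ii) *fails, there is a counterexample with $C=H=\mathbb R^2$.*

*Proof.* **Case 1: $P_L>0$ and $Q_L>0$.** Corollary 3.1 applies with $K=1/(\gamma\mu)$.

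**Case 2: $P_L>0$ and $Q_L=0$.** Put $\beta=1-\mu-L\mu$. The equality $2\beta=(\gamma/\mu)(\beta+\mu)^2$ forces $\beta>0$. Let $b_n=At_n$, and let $\chi_n$ be as in Lemma 2.5. That lemma gives $\Delta_n\ge\gamma P_L\chi_n/(1+L)\ge0$. Thus Part 1 of the proof of Theorem 3.1 applies, and $\chi_n\to0$. By Lemma 2.5 again,
$$b_n-\beta a_n=d_n+L\mu a_n\to0.$$
Let $p\in\Gamma$. By (3.4) and (3.5), $\|u_n-p\|$ and $\|v_n-p\|$ have the same limit. Hence (2.4) gives $\langle a_n,u_n-p\rangle\to0$, and
$$0\le\langle b_n,t_n-p\rangle=\beta\langle a_n,u_n-p\rangle-\beta\mu\|a_n\|^2+o(1).$$
So $a_n\to0$, and Part 4 gives weak convergence to a point of $\Gamma$.

In the remaining cases, take $C=H=\mathbb R^2$, identified with $\mathbb C$.

**Case 3: $P_L\le0$.** Take $f=0$ and $g(z)=(1-i\sqrt{L^2-1})z$. Then $g$ is an $L$-Lipschitz pseudocontraction and $\Gamma=\{0\}$. Here $\|d\|=L\mu\|a\|$ and $\langle d,a\rangle=\mu\|a\|^2$, so (2.3) gives $\Delta=\gamma\mu P_L\|a\|^2\le0$. Since $A$ is skew, (2.4) gives $\|u_{n+1}\|\ge\|u_n\|$. Thus (i) fails for any $u_0\ne0$.

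**Case 4: $Q_L<0$.** We first construct $g$ with $g(0)=0$ for which one Ishikawa step increases the norm. We then construct $f$ for which the Tseng step undoes that step.

Choose $L'\in(1,L)$ with $Q_{L'}(\gamma,\mu)<0$ and $L'\mu\ne1$. Put $\ell=1+L'$, $\beta=1-\ell\mu$ and
$$\varphi(s)=1+\ell\max\{-\mu,\min\{s,0\}\},\qquad\Phi(x,y)=\varphi(y/x)\,(-y,x)\quad(x>0).$$
The map $\Phi$ is continuous and piecewise smooth with bounded derivative. It therefore extends to a $\Lambda$-Lipschitz map on the half-plane $\{x\ge0\}$, for some $\Lambda$. It satisfies $\langle\Phi(z),z\rangle=0$. It is monotone, because for $z_j=(x_j,s_jx_j)$ with $x_j>0$,
$$\langle\Phi(z_1)-\Phi(z_2),z_1-z_2\rangle=x_1x_2(\varphi(s_1)-\varphi(s_2))(s_1-s_2)\ge0.$$

For $z=(x,y)\in\mathbb R^2$, write $\hat z=(x^+,y)$. For $0<\epsilon<L-L'$, set
$$\Phi_\epsilon(z)=\Phi(\hat z)+\epsilon\hat z+\frac{\Lambda^2}{4\epsilon}(z-\hat z).$$
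This Lipschitz map is monotone on $\mathbb R^2$. Indeed, let $X=\hat z_1-\hat z_2$ and $Y=z_1-z_2-X$. Then $\langle X,Y\rangle\ge0$, and
$$\langle\Phi_\epsilon(z_1)-\Phi_\epsilon(z_2),z_1-z_2\rangle\ge\epsilon\|X\|^2-\Lambda\|X\|\|Y\|+\frac{\Lambda^2}{4\epsilon}\|Y\|^2\ge0.$$
The $y$-derivative of the second component of $\Phi_\epsilon$ lies in $[\epsilon,\ell+\epsilon]$ almost everywhere.

Let $D=\operatorname{diag}(1/R,1)$, $A(z)=D\Phi_\epsilon(Dz)$ and $g=I-A$. Then $A$ is monotone and $g(0)=0$. For fixed $\epsilon$, the Jacobian of $g$ equals $\operatorname{diag}(1,\xi)+O(1/R)$ uniformly almost everywhere, with $|\xi|\le L'+\epsilon<L$. So $g$ is $L$-Lipschitz for large $R$.

Perform an Ishikawa step from $u=(R,0)$. We find
$$a=(\epsilon/R,1),\qquad Dt=(1-\mu\epsilon/R^2,-\mu),\qquad\langle a,u\rangle=\epsilon,\qquad\langle b,t\rangle=\epsilon\|Dt\|^2.$$
Let first $R\to\infty$ and then $\epsilon\to0$. Then $a\to(0,1)$ and $b\to(0,\beta)$. By (2.4),
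$$\|v\|^2-\|u\|^2\to-2\gamma\mu\beta+\gamma^2(\mu+\beta)^2=-\gamma\mu Q_{L'}(\gamma,\mu)>0.$$
The second coordinate of $v$ tends to $-\gamma(1-L'\mu)\ne0$. We can therefore fix $\epsilon$ and $R$ so that $g$ is $L$-Lipschitz and the complex number $\zeta=u/v$ satisfies $|\zeta|<1$ and $\operatorname{Im}\zeta\ne0$.

Put $s'=-\operatorname{Im}\zeta$, $s=(1-\operatorname{Re}\zeta)/s'$ and $w=(1-is)v$. The numbers $s,s'$ are nonzero and have the same sign. Define
$$\psi(z)=s+(s'-s)\Big(1-\frac{\|z-w\|}{\|v-w\|}\Big)^+,\qquad f(z)=i\psi(z)z.$$
The operator $f$ is Lipschitz, since $\psi$ is Lipschitz and constant outside a disc. It is pseudomonotone, being a positive function times one of the monotone maps $z\mapsto\pm iz$. Property (F) follows from continuity, and $\Gamma=\{0\}$.

Take $\alpha=\tau_0=1$ and $u_0=u$. Then $v_0=v$, $w_0=v-f(v)=w$ and
$$u_1=v-f(w)=(1-ss'-is')v=\zeta v=u.$$
Also $f(v)-f(w)=u-w$. Since $\langle v-u,w\rangle=\langle f(w),w\rangle=0$,
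$$\|u-w\|^2-\|v-w\|^2=\|u\|^2-\|v\|^2<0.$$
Thus $\tau_1=\tau_0$ if $\delta<1$ is close enough to $1$. For this $\delta$, we have $u_n=u\notin\Gamma$ for every $n$. □

The last theorem shows that (3.1) cannot be removed from Theorem 3.1. Its proof uses a discrete form of the Zeno effect [13].

**Theorem 3.3.** *Let $C=H=\ell^2$, $\alpha\in(0,1]$, $\delta=1/2$ and $\tau_0=1$. There exist a bounded linear monotone $f$, a linear $\sqrt2$-Lipschitz pseudocontraction $g$ with $\Gamma=\{0\}$, a point $u_0$, and parameters*
$$\gamma_n=\mu_n\in(0,1/4],\qquad\mu_n\to0,\qquad\sum\gamma_n\mu_n=\infty,$$
*for which the sequence generated by (1.2)–(1.3) does not converge weakly.*

*Proof.* Let $e_0,e_1,\dots$ be the standard basis. We shall choose $\phi_j\in(0,1/2]$ and $c_j>0$ for $j\ge1$, with $\sum c_j\le1$. Put $c=\sum_{j\ge1}c_je_j$ and
$$fe_0=0,\qquad fe_j=\phi_je_j,\qquad Ax=\langle x,e_0\rangle c-\langle x,c\rangle e_0,\qquad g=I-A.$$
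The operator $A$ is skew and $\|A\|=\|c\|\le1$. Thus $f$ and $g$ have the stated properties, $f$ satisfies (F), and $\tau_n\equiv1$. An iteration with $\gamma_n=\mu_n=s$ is the linear map $TG_s$, where
$$T=I-\alpha(f-f^2),\qquad G_s=I-s(1+s)A+s^2A^2.$$
For $s\le1/4$, we have $P_{\sqrt2}(s,s)=Q_{\sqrt2}(s,s)>0$. Hence $\|G_s\|\le1$ by Lemmas 2.4 and 2.5. Also $\|T\|\le1$ and $\|G_sx-x\|\le2s\|Ax\|$. These bounds persist if some $c_j,\phi_j$ are set to zero.

We construct the parameters in blocks, starting with $\eta_0=1/2$. At stage $k\ge1$, suppose that $\eta_{k-1}$ and $c_j,\phi_j$ for $j<k$ are known. Choose
$$0<c_k\le\min\Big\{\frac{\eta_{k-1}}2,\ \frac{2^{-k-4}}{k+3}\Big\}.$$
Let $\tilde A,\tilde G_s,\tilde T$ be the operators obtained by taking $c_j=0$ for $j>k$ and $\phi_j=0$ for $j\ge k$. Let $\Pi$ be the orthogonal projection onto the closed span of $e_0,e_k,e_{k+1},\dots$. Then $\tilde T$ is the identity on the range of $\Pi$ and has norm $\theta<1$ on its kernel. The skew operator $S=\Pi\tilde A\Pi$ satisfies $Se_0=c_ke_k$ and $Se_k=-c_ke_0$.

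Let $x$ be a unit vector in the range of $\Pi$, and let $x_i=(\tilde T\tilde G_s)^ix$. Then
$$\|(I-\Pi)x_{i+1}\|\le\theta\big(\|(I-\Pi)x_i\|+2s\big),$$
so $\|(I-\Pi)x_i\|\le2s/(1-\theta)$ for all $i$. Consequently $\Pi x_{i+1}=\exp(-sS)\Pi x_i+O(s^2)$, uniformly in $i$. Take $s_N=\pi/(2c_kN)$. Since $\exp(-sS)$ is an isometry, summing the errors gives
$$(\tilde T\tilde G_{s_N})^Nx\to\exp\Big(-\frac{\pi}{2c_k}S\Big)x\qquad(N\to\infty).$$
The limiting map sends $e_0$ to $-e_k$, and $-e_k$ to $-e_0$.

Block $k$ consists of $N$ iterations with $s=s_N$, then $(k+3)^2$ iterations with $s=1/(k+3)$, and then $N$ more with $s=s_N$. For the truncated operators, the middle part moves $e_k$ by at most
$$(k+3)^2\,\|\tilde T\tilde G_{1/(k+3)}e_k-e_k\|\le2(k+3)c_k\le2^{-k-3}.$$
Fix $N$ so large that $s_N\le1/(k+3)$ and the truncated block maps $e_0$ to within $2^{-k-2}$ of $-e_0$.

The product $W_k$ of the maps $TG_s$ in this finite block depends continuously on $(A,T)$. Hence there is $\eta_k\in(0,\eta_{k-1}/2]$ such that
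$$\|W_ke_0+e_0\|\le2^{-k-1}\quad\text{whenever }\|A-\tilde A\|\le\eta_k\text{ and }\|T-\tilde T\|\le\eta_k.\tag{3.10}$$
Set $\phi_k=\eta_k$. This completes stage $k$.

The final operators meet the requirements of (3.10) for every $k$, because $\sum_{j>k}c_j\le\eta_k$ and $\sup_{j\ge k}\phi_j=\eta_k$. Also $\sum_{j\ge1}c_j\le\eta_0$. Concatenate the blocks. Then $\mu_n\to0$, and each block contributes at least $1$ to $\sum\gamma_n\mu_n$. Since $\|W_k\|\le1$,
$$\|W_k\cdots W_1e_0-(-1)^ke_0\|\le\sum_{j=1}^k2^{-j-1}<\frac12.$$
For $u_0=e_0$, the sequence $\langle u_n,e_0\rangle$ therefore has no limit. □

**Remark 3.4.** The constant $K$ in (3.1) cannot be replaced by any positive sequence $K_n\to\infty$. Before each block above, insert so many extra iterations that $K_n\gamma_n\mu_n\ge\alpha$ throughout that block. In the inserted iterations, take $\gamma_n=\mu_n\to0$ and $\alpha_n\le K_n\gamma_n^2$ so small that their total displacement is below $1/4$. The oscillation of $\langle u_n,e_0\rangle$ persists.

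Taking $f=0$ and $C=H$ in Theorem 3.1 gives a result for the fixed point problem alone.

**Corollary 3.2.** *Let $g$ be a pseudocontraction with $Fix(g)\neq\emptyset$. Assume* (g2) *and $\sum\gamma_n\mu_n=\infty$. Then the iteration $u_{n+1}=v_n$, with $v_n$ given by Step 1 of Algorithm 3.1, converges weakly to a fixed point of $g$.*

## 4. Application to monotone operator equations

Let $B:H\to H$ be monotone, and consider the problem
$$\text{find }p\in Sol(f,C)\text{ such that }B(p)=0.\tag{4.1}$$
Suppose that, for some $c>0$ and $\nu\in(0,1]$,
$$\|B(x)-B(y)\|\le c\big(\|x-y\|+\|x-y\|^\nu\big)\quad\forall x,y\in H.\tag{4.2}$$
For example, on $L^2(0,1)$ one may take $B(x)=(x^+)^\nu+Sx$, where $S$ is a bounded skew operator. If $\nu<1$, then $g=I-B$ is not Lipschitz near $0$, so [20, Theorem 3.1] does not apply.

**Algorithm 4.1.** Choose $u_0\in H$, $\tau_0>0$ and $\delta\in(0,1)$. With $s_n=(n+2)^{-1/2}$, compute
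$$\begin{cases}
v_n=u_n-s_n^2B(u_n)-s_nB\big(u_n-s_nB(u_n)\big),\\
w_n=proj_C[v_n-\tau_nf(v_n)],\\
u_{n+1}=v_n-s_n^2\big(v_n-w_n-\tau_n[f(v_n)-f(w_n)]\big),
\end{cases}$$
and update $\tau_n$ by (1.3).

**Corollary 4.1.** *Let $f$ be Lipschitz and pseudomonotone with property (F), and let $B$ be monotone and satisfy (4.2). If (4.1) has a solution, then Algorithm 4.1 converges weakly to one, and $B(u_n)\to0$.*

*Proof.* Apply Corollary 3.1 with $g=I-B$, $\gamma_n=\mu_n=s_n$, $\alpha_n=s_n^2$ and $\alpha=K=1$. We have $\omega(s)=O(s^\nu)$ as $s\downarrow0$, $\sum s_n^2=\infty$ and $\sum s_n^{2+2\nu}<\infty$. □

Algorithm 4.1 has no inner loop, and it does not use $c$, $\nu$ or the Lipschitz constant of $f$.
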